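\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{question}[thm]{Question}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rmk}{\begin{remark} \em}{\end{remark}}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{The coding gain of symmetric linear caching schemes\\
with low subpacketization levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In a caching network with $K$ users and $N\geq K$ files, each file is cut into $F$ subfiles, and $F$ cannot be large in practice. If each user stores the subfiles in the same $Z$ positions of every file, then the coding gain is at most $Z+1$, however many users there are. We study symmetric linear schemes, in which each user stores the same $Z$ \emph{linear combinations} of the subfiles of every file and the delivery is linear.

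Our main result determines the largest coding gain of these schemes to within one unit. For all $1\leq Z<F$ and all $K$ sufficiently large in terms of $F$, it lies between $Z(F-Z)$ and $Z(F-Z)+1$. In particular, one coded symbol per file gives a gain of $F-1$, where one uncoded subfile gives only $2$. We also treat questions of Do Duc, Shao and Xing. When $KM/N$ is an integer, where $M$ is the cache size, a symmetric linear scheme can attain the Maddah-Ali--Niesen rate if and only if $\binom{K}{KM/N}$ divides $F$. Merely approaching this rate is much cheaper. If $M/N\to1$ and $KM/N\leq K-2$, then symmetric uncoded schemes need $F/K\to\infty$ to approach it, but for suitable cache sizes in this range symmetric linear schemes do so with $F/K\to0$.
\end{abstract}

\section{Introduction}
Coded caching was introduced by Maddah-Ali and Niesen \cite{man}. A server holds $N$ files and broadcasts to $K$ users, each of whom has room for $M$ files. A scheme works in two phases.
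\begin{enumerate}
\item Placement phase. Every file is cut into $F$ subfiles, and every user stores $MF$ subfiles or linear combinations of subfiles. The number $F$ is the \textbf{subpacketization level} and $M/N$ is the \textbf{cache rate}.
\item Delivery phase. Every user asks for a file. The server broadcasts $RF$ linear combinations of subfiles, after which all users must be able to decode. The number $R$ is the \textbf{rate}.
\end{enumerate}
Serving the users one at a time costs $K(1-M/N)$. The \textbf{coding gain} of a scheme is the factor
$$g=\frac{K(1-M/N)}{R}$$
by which it improves on this. Throughout the paper we assume that $N\geq K$, although our constructions work for every $N$.

\subsection{Known schemes and open questions}
When $KM/N$ is an integer, the scheme of \cite{man} has rate and subpacketization level
\begin{equation}\label{star}
R^*=\frac{K-KM/N}{1+KM/N},\qquad F^*=\binom{K}{KM/N}.
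\end{equation}
No scheme with uncoded caches has a smaller rate \cite{wan,yu}. Following \cite{dsx}, we call a scheme \emph{optimal} if $R=R^*$. At a fixed cache rate, $F^*$ is exponential in $K$. In a large network it is therefore the available subpacketization level that limits the coding gain.

\medskip

Most work on this obstacle concerns symmetric uncoded schemes, in which a user stores the subfiles in the same $Z=FM/N$ positions of every file. See \cite{cytj,dsx,shang,yan} for examples. Cheng, Li, Tang and Wei \cite{cltw} introduced the wider class in which a user stores the same $Z$ linear combinations of every file. We call these schemes \emph{symmetric linear} (Definition \ref{scheme}), and we ask three questions about them.

\begin{question}\label{q1}
Given $F$ and $Z$, what is the largest coding gain of a symmetric linear scheme?
\end{question}

\begin{question}\label{q2}
For which $F$ is there a symmetric linear scheme with rate $R^*$?
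\end{question}

\begin{question}\label{q3}
How small can $F$ be if the rate is only required to be $(1+o(1))R^*$? Can it be linear in $K$?
\end{question}

The least rate at a given subpacketization level is singled out as a basic open problem by Cheng, Huang, Wu and Wang \cite{chww}, who study it for uncoded caches and one-shot delivery. Questions \ref{q2} and \ref{q3} were raised for uncoded schemes by Do Duc, Shao and Xing \cite[Questions 1.1, 1.2 and 5.2]{dsx}. The second part of Question \ref{q3} is trivial for $KM/N\in\{1,K-1\}$, where $F^*=K$.

\subsection{Best known results and our results}
For the uncoded schemes described by placement delivery arrays \cite{yan}, the answer to Question \ref{q1} is $Z+1$. The upper bound is due to Cheng, Yan, Tang and Jiang \cite{cytj}, and it is attained by a scheme of Shangguan, Zhang and Ge \cite{shang}. The bound persists for any linear delivery (Lemma \ref{uncoded}). Much less is known for coded caches. At cache rate $1/q$ and rate $q-1$, the scheme of \cite{cltw} lowers the subpacketization level from the value $q^{K/q-1}$ of \cite{yan} to $q^{K/(q+1)}$. Its coding gain is logarithmic in $F$.

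\medskip

Our main result answers Question \ref{q1} to within one unit, for every $F$ and $Z$.

\begin{thm}\label{main1}
Let $1\leq Z<F$ and put $n=Z(F-Z)$. Every symmetric linear scheme with $N\geq K$, subpacketization level $F$ and cache rate $Z/F$ has coding gain $g\leq n+1$. If $K>Ze^{n}$, then there is such a scheme, over a field of characteristic $2$, with
$$g\geq \frac{n}{1-2^{-n}}\left(1-e\,(Z/K)^{1/n}\right)^2.$$
In particular, if $K\geq Z\,2^{n(n+3)}$, then the least rate $R$ of such a scheme satisfies
$$\frac{K(1-M/N)}{Z(F-Z)+1}\leq R<\frac{K(1-M/N)}{Z(F-Z)}.$$
\end{thm}

\noindent The number $Z(F-Z)$ is the dimension of the Grassmannian of all possible caches, and our scheme places the users at points of this variety. At a fixed cache rate, the best gain is quadratic in $F$, whereas it is linear for uncoded caches. The difference is greatest for small caches. For $Z=1$, coding raises the best gain from $2$ to more than $F-1$. The price is the number of users: we obtain the gain $(1-o(1))n$ when $(\log K)/n\to\infty$.

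\medskip

For symmetric uncoded schemes with $N\geq K$, Question \ref{q2} is answered in \cite{dsx}: the rate $R^*$ is attainable exactly when $F^*$ divides $F$. In view of Theorem \ref{main1}, one might expect coded caches to escape this condition. They do not.

\begin{thm}\label{main2}
Let $N\geq K$ and let $KM/N$ be an integer between $1$ and $K-1$. Every symmetric linear scheme has $R\geq R^*$. There is a symmetric linear scheme with rate $R^*$ and subpacketization level $F$ if and only if $F\equiv0\pmod{F^*}$.
\end{thm}

We turn to Question \ref{q3}. By analyzing a construction of \cite{shang}, the authors of \cite{dsx} showed that for each $\epsilon>0$ there are symmetric uncoded schemes with
\begin{equation}\label{dsxresult}
R\leq(1+\epsilon)R^*,\qquad K\leq F\leq K^{1+\epsilon},\qquad F^*\geq F^{(\log F)^{1/\epsilon}}.
\end{equation}
These schemes have $M/N\to1$, and we work in the same regime. Write $M/N=1-u/K$. No scheme of any kind has rate below $u/K$, which is what a single user needs. Moreover, $R^*=(1+o(1))u/K$ when $u=o(K)$. A duality which exchanges subfiles and transmissions turns Theorem \ref{main1} into the following trade-off.

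\begin{thm}\label{main3}
Let $N\geq K$.
\begin{itemize}
\item[(a)] Fix positive integers $u$ and $D$. Let $K$ be sufficiently large and such that $F=KD/u$ is an integer. The least rate $R$ of a symmetric linear scheme with cache rate $1-u/K$ and subpacketization level $F$ satisfies
$$D+\left\lceil\frac{u-1}{D}\right\rceil\leq RF\leq D+\left\lceil\frac{u}{D}\right\rceil.$$
The two bounds agree unless $D$ divides $u-1$. Symmetric uncoded schemes have $RF\geq D+u-1$.
\item[(b)] Let $K\to\infty$, and let $u=u(K)$ and $\epsilon=\epsilon(K)\in(0,1]$ satisfy $\epsilon u\to\infty$ and $u=o(\log K)$. The least subpacketization level of a symmetric linear scheme with $M/N\leq1-u/K$ and $R\leq(1+\epsilon)u/K$ is
$$(1+o(1))\frac{K}{\sqrt{\epsilon u}}.$$
For symmetric uncoded schemes it is at least $(1-1/u)K/\epsilon$.
\end{itemize}
\end{thm}

\noindent In this regime, the question of linear subpacketization has opposite answers for uncoded and coded caches.

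\begin{cor}\label{maincor}
Consider sequences of schemes in which $N\geq K$, $M/N\to1$, $KM/N$ is an integer at most $K-2$, and $R/R^*\to1$.
\begin{itemize}
\item[(a)] If the schemes are symmetric uncoded, then $F/K\to\infty$.
\item[(b)] For every $c>0$, there is such a sequence of symmetric linear schemes with
$$F\leq \frac{K}{(\log K)^c}\qquad\text{and}\qquad F^*\geq F^{(\log F)^c}.$$
\end{itemize}
\end{cor}

\noindent Part (a) answers \cite[Question 5.2]{dsx} in the negative for large caches and $N\geq K$. Part (b) keeps the first and third properties in (\ref{dsxresult}) with fewer subfiles than users. Our lower bounds make no claim about caches which mix different files, about non-symmetric schemes, or about nonlinear schemes.

\subsection{Organization}
Section \ref{preli} describes symmetric linear schemes by matrices and records the duality. Theorems \ref{main1}, \ref{main2} and \ref{main3} are proved in Sections \ref{sec_fixed}, \ref{sec_optimal} and \ref{sec_near}, respectively. Section \ref{sec_near} also contains the proof of Corollary \ref{maincor}. Section \ref{sec_conclusion} lists some problems which remain.

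\section{Preliminaries}\label{preli}
We write $[n]=\{1,\dots,n\}$. All vector spaces and matrices are over a finite field $\FF$, and $I_D$ is the $D\times D$ identity matrix.

\begin{defi}\label{scheme}
Let $0\leq Z<F$. A \textbf{symmetric linear scheme} with $K$ users, subpacketization level $F$, cache rate $M/N=Z/F$ and rate $R=S/F$ has the following form.
\begin{itemize}
\item[(i)] The files are vectors $W_1,\dots,W_N\in\FF^F$. Their coordinates are the subfiles.
\item[(ii)] User $j$ has a $Z\times F$ matrix $G_j$ of rank $Z$ and stores $G_jW_1,\dots,G_jW_N$.
\item[(iii)] For each demand $(d_1,\dots,d_K)\in[N]^K$, the server sends $S$ linear combinations of the subfiles, whose coefficients may depend on the demand. For every $j$, these and the cache of user $j$ determine $W_{d_j}$.
\end{itemize}
The scheme is \textbf{symmetric uncoded} if the rows of every $G_j$ are standard unit vectors.
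\end{defi}

\noindent Longer files are handled by repeating the scheme symbol by symbol. The definition in \cite{dsx} also asks that all subfiles be cached equally often, which we do not need. From now on, $D=F-Z$ denotes the number of symbols of a file that a user lacks. The coding gain is then $g=KD/S$.

\begin{defi}\label{system}
A \textbf{$(K,F,S,D)$-system} consists of matrices $A_k\in\FF^{S\times F}$, $B_k\in\FF^{D\times S}$ and $C_k\in\FF^{F\times D}$, $k\in[K]$, such that
\begin{equation}\label{key}
B_jA_kC_j=\begin{cases}I_D&\text{if }j=k,\\ 0&\text{if }j\neq k.\end{cases}
\end{equation}
\end{defi}

\noindent For such a system we put $V_j=\im C_j\subset\FF^F$ and $Y_j=\ker B_j\subset\FF^S$. These have dimensions $D$ and $S-D$. By (\ref{key}), we have $A_kV_j\subset Y_j$ for $j\neq k$, and $A_k$ maps $V_k$ isomorphically onto a complement of $Y_k$.

\medskip

The next lemma is essentially \cite[Theorem 2]{cltw}. We prove it because Definition \ref{scheme} does not prescribe the form of the transmissions.

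\begin{lem}\label{equiv}
A $(K,F,S,D)$-system gives, for every $N$, a symmetric linear scheme with $Z=F-D$ and $S$ transmissions. Conversely, if $N\geq K$, then every such scheme gives a $(K,F,S,D)$-system with $V_j=\ker G_j$.
\end{lem}

\begin{proof}
Given a system, choose $G_j$ with kernel $V_j$ and send $X=\sum_kA_kW_{d_k}$. For each $i$, user $j$ can find a vector $W_i'$ with $G_jW_i'=G_jW_i$. Then $W_i-W_i'=C_jx_i$ for some $x_i\in\FF^D$, and (\ref{key}) gives
$$B_j\Big(X-\sum_kA_kW'_{d_k}\Big)=x_{d_j}.$$
So user $j$ recovers $W_{d_j}$.

Conversely, let user $k$ ask for $W_k$, and set $W_i=0$ for $i>K$. The transmission has the form $X=\sum_kA_kW_k$. Put $V_j=\ker G_j$. If $W_1,\dots,W_K\in V_j$ and $X=0$, then user $j$ sees the same data as when all files are zero, so $W_j=0$. Hence $A_j$ is injective on $V_j$, and $A_jV_j$ meets $\sum_{k\neq j}A_kV_j$ only in $0$. Let the columns of $C_j$ be a basis of $V_j$. We can then choose $B_j$ to vanish on $\sum_{k\neq j}A_kV_j$ and to satisfy $B_jA_jC_j=I_D$.
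\end{proof}

\begin{lem}\label{operations}
Suppose that there is a $(K,F,S,D)$-system. Then there are also
\begin{itemize}
\item[(a)] a $(K,S,F,D)$-system,
\item[(b)] a $(K,F',S,D)$-system for every $F'\geq F$, and
\item[(c)] a $(K^w,F^w,S^w,D^w)$-system for every positive integer $w$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), transpose (\ref{key}). For (b), add zero columns to each $A_k$ and zero rows to each $C_k$. For (c), assign to $(k_1,\dots,k_w)\in[K]^w$ the Kronecker product $A_{k_1}\otimes\cdots\otimes A_{k_w}$, and do the same for $B$ and $C$.
\end{proof}

\noindent Part (a) is the duality mentioned in the introduction. It extends a conjugation of placement delivery arrays from \cite[Theorem 7]{cytj}. We will compare our schemes with the two bounds below, which for those arrays follow from \cite[Theorem 5]{cytj}.

\begin{lem}\label{uncoded}
Every symmetric uncoded scheme with $N\geq K$ satisfies
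$$KD\leq (Z+1)S\qquad\text{and}\qquad KD\leq(S-D+1)F.$$
\end{lem}

\begin{proof}
Take the system given by Lemma \ref{equiv}. The space $V_j$ is spanned by the unit vectors $\mathbf e_f$ for the positions $f$ which user $j$ lacks.

Order $[F]$ uniformly at random. Call $(k,f)$ good if user $k$ lacks $f$ and all earlier positions. The expected number of good pairs is $KD/(Z+1)$. So the first bound follows once we show that the vectors $A_k\mathbf e_f$, for good $(k,f)$, are linearly independent. In a nontrivial relation among them, choose a pair $(j,f)$ with nonzero coefficient and with $f$ as late as possible. User $j$ lacks every position which occurs in the relation. Applying $B_j$ removes the terms with $k\neq j$, and what remains contradicts the injectivity of $B_jA_j$ on $V_j$.

Now fix $f$, and let $J$ be the set of users who lack it. Applying the matrices $B_j$, $j\in J$, shows that the vectors $A_k\mathbf e_f$, $k\in J$, are independent. For $j\in J$, all but one of them lie in $Y_j$. Thus $|J|\leq S-D+1$, and summing over $f$ gives the second bound.
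\end{proof}

\section{The coding gain at a fixed subpacketization level}\label{sec_fixed}
This section proves Theorem \ref{main1}. By Lemma \ref{equiv} and the formula $g=KD/S$, it can be restated as follows.

\begin{thm}\label{fixed}
Let $Z$ and $D$ be positive integers, and put $F=Z+D$ and $n=ZD$. Every $(K,F,S,D)$-system satisfies $K\leq(Z+1/D)S$. If $\eta=e(Z/K)^{1/n}<1$, then there is a $(K,F,S,D)$-system over a field of characteristic $2$ with
\begin{equation}\label{upper}
S\leq\frac{1-2^{-n}}{(1-\eta)^2}\cdot\frac KZ.
\end{equation}
The right-hand side is less than $K/Z$ if $K\geq Z\,2^{n(n+3)}$.
\end{thm}

\noindent The last sentence is immediate, since then $\eta<2^{-n-1}$ and $(1-\eta)^2>1-2^{-n}$. The rest is split into two lemmas. The first bounds the dimension of the space spanned by the matrices $A_k$. Dimension counts of this kind have been used for regenerating codes by Goparaju, Tamo and Calderbank \cite{gtc} and by Alrabiah and Guruswami \cite{ag}.

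\begin{lem}\label{converse}
Every $(K,F,S,D)$-system satisfies
\begin{equation}\label{lower}
K\leq\left(S-D+\frac1D\right)F\qquad\text{and}\qquad K\leq\left(F-D+\frac1D\right)S.
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{operations}(a), it is enough to prove the first inequality. Let $\cH$ be the span of $A_1,\dots,A_K$. For $A=\sum_kc_kA_k$ we have
\begin{equation}\label{scalar}
B_iAC_i=c_iI_D\qquad\text{for all }i\in[K].
\end{equation}
In particular, $\dim\cH=K$. Put $U_0=0$ and $U_i=V_1+\cdots+V_i$, and define
$$\delta_i=\dim U_i-\dim U_{i-1},\qquad \cH_i=\{A\in\cH: AU_i=0\}.$$
Then $\cH_0=\cH$, and $\cH_K=0$ by (\ref{scalar}).

\medskip

\textbf{Claim.} For every $i\in[K]$, we have $\dim\cH_{i-1}-\dim\cH_i\leq(S-D+1/D)\,\delta_i$.\\
\textit{Proof of Claim.} Let $\cH'$ consist of the elements of $\cH_{i-1}$ with $c_i=0$. By (\ref{scalar}), it contains $\cH_i$. An element of $\cH'$ kills $U_{i-1}$ and maps $V_i$ into $Y_i$. It therefore induces a linear map $U_i/U_{i-1}\to Y_i$, which is zero only if the element lies in $\cH_i$. Hence
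$$\dim\cH'-\dim\cH_i\leq(S-D)\delta_i.$$
It remains to show that $\dim\cH_{i-1}-\dim\cH'\leq\delta_i/D$. The left-hand side is at most $1$, which settles the case $\delta_i=D$. If $\delta_i<D$, then $C_ix\in U_{i-1}$ for some $x\neq0$. Every $A\in\cH_{i-1}$ then satisfies $c_ix=B_iAC_ix=0$, so $\cH_{i-1}=\cH'$. This proves the claim.

\medskip

Summing the claim over $i$ and using $\sum_i\delta_i\leq F$ completes the proof.
\end{proof}

In the construction, a file is viewed as an affine function and a user stores its value at one point. The server sends a single polynomial, and each user decodes by differentiating it. Derivatives play a related role in the private information retrieval protocols of Woodruff and Yekhanin \cite{wy} and in multiplicity codes \cite{ksy}. The transmission is short because raising a large degree by one hardly increases the number of monomials. The same fact drives the interference alignment of Cadambe and Jafar \cite{cj}.

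\begin{lem}\label{construction}
Let $Z,D,h$ be positive integers and put $n=ZD$. Let $\FF$ have characteristic $2$ and more than $h$ elements. For every $N$, there is a symmetric linear scheme over $\FF$ with $F=Z+D$, cache rate $Z/F$, and
$$K=Z\binom{n+h}{n},\qquad S=\binom{n+h+1}{n}-\binom{n+\lfloor(h+1)/2\rfloor}{n}\leq(1-2^{-n})\binom{n+h+1}{n}.$$
\end{lem}

\begin{proof}
Let $x=(x_{ab})$ be a $Z\times D$ matrix of variables. As $|\FF|>h$, the $\binom{n+h}{n}$ monomials in $x$ of degree at most $h$ are linearly independent as functions on $\FF^{Z\times D}$. So their evaluation matrix has an invertible square submatrix of order $\binom{n+h}{n}$. This gives a set $\mathcal P\subset\FF^{Z\times D}$ of $\binom{n+h}{n}$ points, together with polynomials $H_P$, $P\in\mathcal P$, of degree at most $h$, such that
$$H_P(P)=1\qquad\text{and}\qquad H_P(Q)=0\ \text{ for all }Q\in\mathcal P\setminus\{P\}.$$
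The scheme is as follows.
\begin{enumerate}
\item The users are the pairs $(P,a)\in\mathcal P\times[Z]$.
\item Write the file $W_i$ as $(y_i,z_i)\in\FF^Z\times\FF^D$, and associate with it the affine polynomials
$$L_{i,a}(x)=y_{i,a}+\sum_{b=1}^Dx_{ab}z_{i,b},\qquad a\in[Z].$$
\item In the placement phase, user $(P,a)$ stores
$$y_i+Pz_i=(L_{i,1}(P),\dots,L_{i,Z}(P))$$
for every $i\in[N]$.
\item In the delivery phase, let $d(P,a)$ be the index of the file wanted by user $(P,a)$. The server forms the polynomial
$$X(x)=\sum_{(P,a)}H_P(x)\,L_{d(P,a),\,a}(x),$$
which has degree at most $h+1$. It sends the coefficients of those monomials in which at least one exponent is odd.
\end{enumerate}
In characteristic $2$, all first partial derivatives of the omitted monomials are zero. So every user knows all first partial derivatives of $X$. Consider user $(Q,c)$ and let $b\in[D]$. The derivative $\partial L_{i,a}/\partial x_{cb}$ is $z_{i,b}$ if $a=c$ and is $0$ otherwise. The product rule therefore gives
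$$\frac{\partial X}{\partial x_{cb}}(Q)=z_{d(Q,c),\,b}+\sum_{(P,a)}\frac{\partial H_P}{\partial x_{cb}}(Q)\,L_{d(P,a),\,a}(Q).$$
The user has every value $L_{i,a}(Q)$ in its cache, so it can remove the sum. Doing so for each $b$, it learns $z_i$ for $i=d(Q,c)$. It then finds $y_i$ from the cached vector $y_i+Qz_i$.

\medskip

Finally, the omitted monomials are the squares of the monomials of degree at most $\lfloor(h+1)/2\rfloor$, which gives the formula for $S$. Rounding each exponent down to an even number maps the monomials of degree at most $h+1$ to omitted monomials, and this map is at most $2^n$-to-one. Hence at least a fraction $2^{-n}$ of the monomials is omitted.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
The first assertion is part of Lemma \ref{converse}. Suppose that $\eta<1$, and let $h$ be the least non-negative integer with $Z\binom{n+h}{n}\geq K$. Then $h\geq1$, because $K>Z$. From
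$$\frac KZ\leq\binom{n+h}{n}\leq\left(\frac{e(n+h)}{n}\right)^n$$
we get $n/(n+h)\leq\eta$, that is, $(n+h)/h\leq1/(1-\eta)$. The minimality of $h$ now yields
$$\binom{n+h+1}{n}=\frac{n+h+1}{h+1}\cdot\frac{n+h}{h}\binom{n+h-1}{n}\leq\frac{1}{(1-\eta)^2}\cdot\frac KZ.$$
Keep any $K$ users of the scheme in Lemma \ref{construction} and apply Lemma \ref{equiv}. The resulting system satisfies (\ref{upper}).
\end{proof}

\begin{rmk}
Coded caches already win with few users. Take $Z=1$, $D=2$, $h=3$ and $\FF=\FF_4$. Lemma \ref{construction} serves $10$ users with $F=3$, cache rate $1/3$ and $9$ transmissions. By Lemma \ref{uncoded}, a symmetric uncoded scheme with the same $K$, $F$ and cache rate needs at least $10$.

The field need not grow with $K$. Fix a scheme with $K_0$ users and $S_0<K_0/Z$ transmissions, and serve $K$ users in groups of at most $K_0$. This takes $\lceil K/K_0\rceil S_0$ transmissions, which is less than $K/Z$ for all large $K$.
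\end{rmk}

\section{Subpacketization levels of optimal linear schemes}\label{sec_optimal}
We now prove Theorem \ref{main2}. Put $u=K-KM/N=KD/F$, so that $R^*=u/(K-u+1)$ and $F^*=\binom Ku$. If $F^*$ divides $F$, then $F/F^*$ parallel copies of the scheme in \cite{man} have rate $R^*$. By Lemma \ref{equiv}, the rest of Theorem \ref{main2} amounts to the following.

\begin{thm}\label{optimal}
Consider a $(K,F,S,D)$-system in which $u=KD/F$ is an integer between $1$ and $K-1$. Then
\begin{equation}\label{opt}
S\geq\frac{uF}{K-u+1},
\end{equation}
and equality implies that $\binom Ku$ divides $F$.
\end{thm}

The proof for uncoded schemes in \cite{dsx} counts the subfiles held by sets of users. A family of subspaces need not have a common adapted basis, so there may be no subfiles to count. As a substitute we use the Harder--Narasimhan filtration \cite{hn}, in the form for vector spaces used by Faltings and W\"ustholz \cite{fw}. We include the short proof of what we need.

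\medskip

An \emph{arrangement} is a finite-dimensional space $U$ with subspaces $U_1,\dots,U_K$. Its \emph{degree} is $\deg U=\sum_j\dim U_j$. For subspaces $T'\subset T\subset U$, we make $T/T'$ an arrangement by taking $((T\cap U_j)+T')/T'$ as its $j$-th subspace. By the modular law, it does not matter whether $T/T'$ is regarded as a quotient of $T$ or as a subspace of $U/T'$. We have $\deg(T/T')=\deg T-\deg T'$. For arbitrary subspaces $T$ and $T'$, the inclusions $(T\cap U_j)+(T'\cap U_j)\subset(T+T')\cap U_j$ give
\begin{equation}\label{super}
\deg(T+T')+\deg(T\cap T')\geq\deg T+\deg T'.
\end{equation}

\begin{lem}\label{slopes}
Let $U$ be an arrangement. For every real $x$, the subspaces $T\subset U$ which maximize $f_x(T)=\deg T-x\dim T$ have a largest member $U^x$. Moreover, the following hold.
\begin{itemize}
\item[(a)] Every quotient $Q$ of $U^x$ has $\deg Q\geq x\dim Q$. Every nonzero subspace $E$ of $U/U^x$ has $\deg E<x\dim E$.
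\item[(b)] There are numbers $\mu_1,\dots,\mu_{\dim U}\in[0,K]$, called the slopes of $U$, such that for all $x$,
$$\dim U^x=\#\{i:\mu_i\geq x\}\qquad\text{and}\qquad\deg U^x=\sum_{\mu_i\geq x}\mu_i.$$
\end{itemize}
\end{lem}

\begin{proof}
By (\ref{super}), the maximizers of $f_x$ are closed under sums, so $U^x$ exists. Part (a) restates that $f_x(T)\leq f_x(U^x)$ for $T\subset U^x$ and that $f_x(T)<f_x(U^x)$ for $T\supsetneq U^x$.

For $x<y$, put $T=U^x$ and $T'=U^y$. By (\ref{super}),
$$f_x(T+T')+f_y(T\cap T')\geq f_x(T)+f_y(T')+(y-x)\big(\dim T'-\dim(T\cap T')\big).$$
Maximality forces $T'\subset T$. Also, $U^x=U$ for $x\leq0$ and $U^x=0$ for $x>K$. So, as $x$ increases, $U^x$ shrinks from $U$ to $0$ in finitely many jumps, all located in $[0,K]$. Suppose that it equals $T$ just below $x$ and $T'$ just above $x$. By continuity, both $T$ and $T'$ maximize $f_x$. Hence $U^x=T$ and $\deg T-\deg T'=x(\dim T-\dim T')$. Listing each jump $x$ with multiplicity $\dim T-\dim T'$ gives (b).
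\end{proof}

A system gives two arrangements, namely $V=\FF^F$ with the subspaces $V_j$, and $Y=\FF^S$ with the subspaces $Y_j$. The next two lemmas prove Theorem \ref{optimal}. The first gives the inequality and the second gives the divisibility.

\begin{lem}\label{inequality}
Inequality (\ref{opt}) holds. If it is an equality, then
\begin{equation}\label{semistable}
\deg T\leq u\dim T\ \text{ for all }T\subset V,\qquad \deg T\leq(u-1)\dim T\ \text{ for all }T\subset Y.
\end{equation}
\end{lem}

\begin{proof}
Let $\mu_1,\dots,\mu_F$ be the slopes of $V$, and let $\sigma_1,\dots,\sigma_S$ be those of $Y$. Since $\deg V=KD$, the average of the $\mu_i$ is $u$.

\medskip

\textbf{Claim.} For every $k\in[K]$ and every real $x$, we have $A_kV^x\subset Y^{x-1}$.\\
\textit{Proof of Claim.} Suppose that the map $V^x\to Y/Y^{x-1}$ induced by $A_k$ has rank $\rho>0$. It gives a linear isomorphism from a quotient $Q$ of $V^x$ onto a subspace $E$ of $Y/Y^{x-1}$, and this isomorphism carries $Q_j$ into $E_j$ for all $j\neq k$. By the first half of Lemma \ref{slopes}(a),
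$$\deg E\geq\deg Q-\dim Q_k\geq(x-1)\rho.$$
This contradicts the second half, and the claim follows.

\medskip

By the claim, $A_k$ embeds $V^x\cap V_k$ in $Y^{x-1}/(Y^{x-1}\cap Y_k)$. Summing dimensions over $k$ gives $\deg V^x\leq K\dim Y^{x-1}-\deg Y^{x-1}$, that is,
\begin{equation}\label{tails}
\sum_{\mu_i\geq x}\mu_i\leq\sum_{\sigma_i+1\geq x}(K-\sigma_i).
\end{equation}
The function $\omega(x)=1/(K-x+1)$ is positive and increasing on $[0,K]$. Multiply (\ref{tails}) by $\omega'(x)$, integrate over $[0,K]$, and add $\omega(0)$ times the case $x=0$. We obtain
$$\sum_{i=1}^F\frac{\mu_i}{K-\mu_i+1}\leq\sum_{i=1}^S(K-\sigma_i)\,\omega\big(\min\{\sigma_i+1,K\}\big)\leq S,$$
since each term of the middle sum is at most $1$. The function $x/(K-x+1)$ is strictly convex on $[0,K]$, so Jensen's inequality gives (\ref{opt}).

Suppose that equality holds. Then every $\mu_i$ equals $u$, and (\ref{tails}) with $x=u$ reads
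$$(K-u+1)S=uF\leq\sum_{\sigma_i\geq u-1}(K-\sigma_i).$$
The sum has at most $S$ terms, each at most $K-u+1$. Hence every $\sigma_i$ equals $u-1$. By Lemma \ref{slopes}(b), the maximum of $f_u$ on $V$ and the maximum of $f_{u-1}$ on $Y$ are both $0$. This is (\ref{semistable}).
\end{proof}

\begin{lem}\label{divisibility}
If (\ref{opt}) is an equality, then $\binom Ku$ divides $F$.
\end{lem}

\begin{proof}
Call a subspace of $V$ or of $Y$ \emph{tight} if it attains equality in (\ref{semistable}). The spaces $0$, $V$ and $Y$ are tight.

\medskip

\textbf{Claim 1.} For every $k$, the space $\ker A_k$ is a tight complement of $V_k$ in $V$, and $\im A_k$ is a tight complement of $Y_k$ in $Y$. Moreover, $A_kV_j=Y_j\cap\im A_k$ for all $j\neq k$.\\
\textit{Proof of Claim 1.} Put $Q=V/\ker A_k$ and $E=\im A_k$, and let $\rho\geq D$ be their common dimension. Since $A_k$ maps $V_k$ isomorphically onto a complement of $Y_k$, we have $\dim Q_k=D$ and $\dim E_k=\rho-D$. By (\ref{semistable}), we have $\deg Q\geq u\rho$ and $\deg E\leq(u-1)\rho$. Therefore
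$$u\rho-D\leq\sum_{j\neq k}\dim Q_j\leq\sum_{j\neq k}\dim E_j\leq(u-1)\rho-(\rho-D).$$
This forces $\rho=D$ and equality at every step, which proves the claim.

\medskip

By (\ref{super}) and (\ref{semistable}), the tight subspaces of $V$ are closed under sums and intersections. So they form a modular lattice. If $T$ and $T'$ are tight, then the natural isomorphism
$$T/(T\cap T')\to(T+T')/T'$$
carries the $j$-th subspace into the $j$-th subspace for every $j$. Both sides have the same degree, so it is an isomorphism of arrangements. By the Jordan--H\"older theorem for modular lattices, the successive quotients of a maximal chain of tight subspaces do not depend on the chain, up to order and isomorphism of arrangements. We call them the \emph{factors} of $V$. The factors of $Y$ are defined in the same way.

\medskip

\textbf{Claim 2.} All factors of $V$ and of $Y$ are one-dimensional.\\
\textit{Proof of Claim 2.} Fix $k$, and take a maximal chain of tight subspaces of $V$ through $\ker A_k$. By Claim 1, the $k$-th subspace is zero in the factors below $\ker A_k$, and it is the whole space in the factors above $\ker A_k$. This holds for every $k$, so each of the $K$ subspaces of any factor $T/T'$ is zero or the whole space. Exactly $u$ of them are the whole space, because $T$ and $T'$ are tight. Every subspace between $T'$ and $T$ is therefore tight, and maximality of the chain gives $\dim T/T'=1$. For $Y$, use $\im A_k$ in place of $\ker A_k$ and $u-1$ in place of $u$. This proves the claim.

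\medskip

Define the \emph{type} of a factor to be the set of $j$ for which its $j$-th subspace is nonzero. Let $\nu(J)$ and $\nu'(J)$ be the numbers of factors of type $J$ in $V$ and in $Y$, respectively. All types in $V$ have size $u$, so
\begin{equation}\label{total}
F=\sum_{|J|=u}\nu(J).
\end{equation}
Fix $k$. As we saw in Claim 2, the factors of $V$ whose type contains $k$ are those of $V/\ker A_k$. The factors of $Y$ whose type omits $k$ are those of $\im A_k$. By Claim 1, the linear isomorphism $V/\ker A_k\to\im A_k$ identifies the $j$-th subspaces for all $j\neq k$. The $k$-th subspace is everything on the left and zero on the right. So the isomorphism lowers the degree of each subspace by its dimension, and it matches the tight subspaces of $V$ containing $\ker A_k$ with the tight subspaces of $Y$ contained in $\im A_k$. It sends a factor of type $J$ to a factor of type $J\setminus\{k\}$. Hence
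$$\nu(J)=\nu'(J\setminus\{k\})\qquad\text{whenever }|J|=u\text{ and }k\in J.$$
It follows that $\nu$ takes the same value on two $u$-subsets of $[K]$ which share $u-1$ elements. Any two $u$-subsets are joined by a sequence of such exchanges, so $\nu$ is constant on $u$-subsets. The lemma now follows from (\ref{total}).
\end{proof}

\section{Near-optimal schemes with large caches}\label{sec_near}
This section proves Theorem \ref{main3} and Corollary \ref{maincor}. Applying Lemma \ref{operations}(a) and (b) to Theorem \ref{fixed}, with $r$ in place of $Z$, gives the following.

\begin{lem}\label{dual}
Let $r$ and $D$ be positive integers, and put $n=rD$ and $\eta=e(r/K)^{1/n}$. There is a $(K,F,D+r,D)$-system in each of the following cases.
\begin{itemize}
\item[(i)] $\eta<1$ and $F\geq(1-\eta)^{-2}K/r$.
\item[(ii)] $K\geq r\,2^{n(n+3)}$ and $F\geq K/r$.
\end{itemize}
\end{lem}

\noindent In the corresponding scheme, a single user would need $D$ transmissions, and all $K$ users together need only $r$ more.

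\begin{proof}[Proof of Theorem \ref{main3}]
(a) Each user lacks $uF/K=D$ symbols of a file. Multiplying the first inequality in (\ref{lower}) by $D/F$ gives $u\leq(S-D)D+1$, which is the lower bound on $S=RF$. For the upper bound, take $r=\lceil u/D\rceil$. Then $F=KD/u\geq K/r$, so Lemma \ref{dual}(ii) applies for large $K$. For symmetric uncoded schemes, Lemma \ref{uncoded} gives $u\leq S-D+1$.

\medskip

(b) Any scheme as in the statement has $D\geq uF/K$ and $S-D\leq\epsilon uF/K$. By (\ref{lower}),
$$K\leq\frac{\epsilon uF^2}{K}+\frac Ku,\qquad\text{so}\qquad F\geq\sqrt{1-\frac1u}\cdot\frac{K}{\sqrt{\epsilon u}}.$$
This is the required lower bound, since $u\to\infty$. If the scheme is symmetric uncoded, then Lemma \ref{uncoded} gives $u\leq KD/F\leq\epsilon uF/K+1$. Hence
\begin{equation}\label{unc}
F\geq\left(1-\frac1u\right)\frac K\epsilon.
\end{equation}
Note that (\ref{unc}) uses no growth assumption on $u$ or $\epsilon$.

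For the upper bound, fix $\gamma>0$ and put
$$r=\left\lceil\sqrt{\epsilon u}\,\right\rceil,\qquad F=\left\lceil\frac{(1+\gamma)K}{\sqrt{\epsilon u}}\right\rceil,\qquad D=\left\lceil\frac{uF}{K}\right\rceil.$$
Then $D=O(\sqrt{u/\epsilon})$ and $n=rD=O(u)=o(\log K)$. As $r^{1/n}\leq2$, we have $\eta\to0$. So Lemma \ref{dual}(i) applies for large $K$. The resulting scheme has cache rate $1-D/F\leq1-u/K$. Its rate is
$$\frac{D+r}{F}\leq\frac uK+\frac{r+1}{F}\leq\frac uK+\frac{(\sqrt{\epsilon u}+2)\sqrt{\epsilon u}}{(1+\gamma)K}\leq(1+\epsilon)\frac uK$$
for large $K$, because $\epsilon u\to\infty$. Since $\gamma$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{maincor}]
(a) Put $u=K-KM/N$. Then $u\geq2$ and $u=o(K)$, so $R^*=u/(K-u+1)=(1+o(1))u/K$. Hence $R\leq(1+\epsilon)u/K$ for some positive $\epsilon\to0$. By (\ref{unc}), we have $F/K\geq1/(2\epsilon)\to\infty$.

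\medskip

(b) Fix an integer $w>3c$, and let $r\to\infty$ through the even integers. Put $D=r^2$, $n=r^3$ and $K_0=r\,2^{5n}$. For $K_0$ users we have $\eta=e/32$ and $(1-\eta)^{-2}<2$. So Lemma \ref{dual}(i) gives a $(K_0,2K_0/r,D+r,D)$-system. By Lemma \ref{operations}(c), we obtain a symmetric linear scheme, say with $N=K$, in which
$$K=K_0^w,\qquad F=\left(\frac2r\right)^wK,\qquad 1-\frac MN=\frac{D^w}{F},\qquad R=\frac{(D+r)^w}{F}.$$
Here $u=K-KM/N=(r^3/2)^w$ is an integer, and both $\log K$ and $\log F$ are $\Theta(r^3)$. Thus $u\geq2$ and $M/N\to1$. Theorem \ref{main2} and the inequality $R^*\geq1-M/N$ give
$$1\leq\frac{R}{R^*}\leq\left(1+\frac1r\right)^w\to1.$$
Next, $K/F=(r/2)^w\geq(\log K)^c$ for large $r$, since $w>3c$. Finally, for large $r$ we have $u\leq\sqrt K$ and $u/2\geq(\log F)^c$. Therefore
$$F^*=\binom Ku\geq\left(\frac Ku\right)^u\geq K^{u/2}\geq F^{(\log F)^c},$$
as required.
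\end{proof}

\section{Conclusion}\label{sec_conclusion}
We have measured what coding inside a file contributes to symmetric caching with $N\geq K$ and linear delivery. At a fixed subpacketization level and with enough users, it raises the best coding gain from $Z+1$ to within one unit of $Z(F-Z)$. For suitable large caches, it allows a near-optimal rate with fewer subfiles than users, which symmetric uncoded schemes cannot achieve. At the exact rate $R^*$ it saves nothing, since $F^*$ must still divide $F$. We leave three questions open.

\begin{question}
For given $F$ and $Z$, with $n=Z(F-Z)$, Theorem \ref{main1} places the supremum of the coding gain between $n/(1-2^{-n})$ and $n+1$. For $Z=F-1$, the scheme of \cite{man} with $K=F$ attains the upper value. What is the supremum for $Z\leq F-2$, and does it depend on the characteristic of the field?
\end{question}

\begin{question}
Our scheme needs a number of users at least exponential in $Z(F-Z)$ to reach the gain $(1-\epsilon)Z(F-Z)$. How few users suffice?
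\end{question}

\begin{question}
Our lower bounds use a demand for $K$ different files. If $N\geq2$ is fixed and $K\to\infty$, can symmetric uncoded schemes with a fixed cache rate in $(0,1)$ approach the rate of \cite{yu} with $F=O(K)$?
\end{question}

\end{document}
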